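# A Short Analysis of Scale-Free Adversarial Multi Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit adversarial Multi Armed Bandits (MAB) with real-valued losses of unknown scale. For this problem, Putta and Agrawal gave a log-barrier algorithm with regret $\tilde{\mathcal O}(\sqrt{nL_2}+L_\infty\sqrt{nT})$ under non-adaptive exploration and $\tilde{\mathcal O}(\sqrt{nL_2}+L_\infty\sqrt{nL_1})$ under adaptive exploration. Their proof rests on a local-norm inequality that holds for steps of any size. We prove both bounds, for the same algorithm, without such an inequality. The learning rate is inversely proportional to one plus the accumulated mixability gap, so that gap is already small whenever the learning rate is large. The textbook estimate for small steps therefore suffices. The argument also removes $\sqrt{nL_2}$ from the first bound, which improves the algorithm's worst-case guarantee by a factor of $\sqrt n$.

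## 1 Introduction

In the adversarial MAB problem, an oblivious adversary fixes loss vectors $l_1,\dots,l_T\in\mathbb R^n$. In round $t$ the player draws one of $n$ arms, $i_t$, and learns only $l_t(i_t)$. Performance is measured by the expected regret

$$R_T=\mathbb E\left[\sum_{t=1}^T l_t(i_t)\right]-\min_{i\in[n]}\sum_{t=1}^T l_t(i).$$

When a bound $G$ on the magnitude of the losses is known and $T\ge n$, the minimax regret is $\Theta(G\sqrt{nT})$ (Auer et al., 2002; Audibert and Bubeck, 2009).

A *scale-free* player is told neither $G$ nor $T$. Putta and Agrawal (2022) designed such a player using Follow The Regularized Leader (FTRL), and bounded its regret in terms of

$$L_\infty=\max_t\|l_t\|_\infty,\qquad L_2=\sum_t\|l_t\|_2^2,\qquad L_1=\sum_t\|l_t\|_1 .$$

The obstacle is that the usual stability estimate for FTRL requires the learning rate to be small relative to the losses, which the player cannot ensure in advance. Their main technical step is a lower-bound on Bregman divergences that yields a stability estimate at every learning rate.

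### 1.1 Our Contributions

We show that this step can be omitted. The algorithm uses the learning rate $\eta_t=n/(1+M_1+\dots+M_t)$, where the mixability gaps $M_t$ are the very quantities whose sum must be bounded. Fix a threshold $K\ge 4nL_\infty$ and split the rounds at the time this sum passes $K$.

- The rounds before the crossing contribute at most $K$, by definition.
- The crossing round contributes at most the size of one loss estimate.
- After the crossing, the learning rate is below $1/(4L_\infty)$ and the usual estimate applies.

This split replaces the potential functions, their duals and the Bregman lower-bound. It also replaces the quadratic recursion used to sum the gaps, and it handles the adaptive exploration rate in the same way. Since the thresholds are deterministic, both applications of Jensen's inequality disappear too. We keep the regret decomposition of Putta and Agrawal and the standard FTRL inequality. Every step is proved below.

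The resulting bound is also stronger. The all-steps estimate charges a round about $\eta\, l_t(i_t)^2$ divided by the probability of the sampled arm, whereas the small-step estimate charges about $\eta\, l_t(i_t)^2$. As a result, $L_2$ is replaced by $\sum_t\|l_t\|_\infty^2$. With non-adaptive exploration, the worst-case guarantee falls from $\tilde{\mathcal O}(1+L_\infty n\sqrt T)$ to $\tilde{\mathcal O}(1+L_\infty\sqrt{nT})$.

### 1.2 Related Work

**Scale-Free Regret.** Hadiji and Stoltz (2020) combined AdaHedge with uniform exploration to obtain regret $\tilde{\mathcal O}(L_\infty\sqrt{nT})$. Closest to our bounds is the work of Chen and Zhang (2023), who replace $L_2$ by $\sum_t\|l_t\|_\infty^2$ using a different log-barrier algorithm. It forces every step to be stable by clipping negative losses, and it changes the learning rate and the exploration scheme. Chen and Zhang (2024) reach $\mathcal O(L_\infty(n+\sqrt{nT}))$ with clipping and Tsallis entropy. These rates are thus known for other algorithms. We know of no earlier proof that the algorithm of Putta and Agrawal, which does no clipping, avoids the extra $\sqrt n$.

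**Log-Barrier Stability.** The small-step estimate is standard (Foster et al., 2016; Wei and Luo, 2018). The all-steps estimate was found independently by Dai et al. (2023), who derive it from a scalar inequality. The shortest earlier route to the theorem that we know of inserts their derivation into the proof of Putta and Agrawal. That route still needs the all-steps estimate, the quadratic recursion and Jensen's inequality, and it still loses $\sqrt n$.

**Self-Tuned Learning Rates.** Tuning by accumulated gaps comes from AdaHedge (de Rooij et al., 2014) and AdaFTRL (Orabona and Pál, 2018). Splitting a self-tuned sum at a threshold is how Orseau and Hutter (2021) prove their isotuning theorem, which builds on Bartlett et al. (2007). Our Lemma 2 is a version of their argument, with the one-round offset that they also treat. What we add is the observation that a threshold of at least $4nL_\infty$ removes the need to analyze large steps in this bandit algorithm.

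### 1.3 Organization

Section 2 recalls the algorithm and states the result (Theorem 1). Section 3 records elementary facts. Section 4 bounds the mixability gaps, and Section 5 relates them to regret. Section 6 completes the proof. Appendix A, which the proof does not use, shows that two lower-order terms are necessary.

### 1.4 Notation

We write $\Delta_n$ for the probability simplex, $\mathbf 1^i$ for the $i$-th basis vector and $\mathbf 1$ for the all-ones vector. The history after round $t$ is $H_t=(i_1,\dots,i_t)$. Unlabelled sums over $t$ run from $1$ to $T$. Set

$$Q=\sum_t\|l_t\|_\infty^2,\qquad S_\infty=\Big\|\sum_t l_t\Big\|_\infty,\qquad \Lambda=1+\log(1+2S_\infty).$$

Note that $Q\le\min(L_2,\,L_\infty^2T)$. We assume $L_\infty>0$, since otherwise $R_T=0$.

## 2 Algorithm

The regularizer is the log-barrier $F(q)=-\sum_{i=1}^n\log(nq(i))$, taken to be $+\infty$ on the boundary of $\Delta_n$. By the AM-GM inequality, $F\ge0$ on $\Delta_n$, with equality at $\mathbf 1/n$. Its Bregman divergence is a sum of non-negative terms:

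$$\mathrm{Breg}_F(q\|p)=F(q)-F(p)-\nabla F(p)^\top(q-p)=\sum_{i=1}^n\left(\frac{q(i)}{p(i)}-1-\log\frac{q(i)}{p(i)}\right).$$

> **Algorithm 1** (Putta and Agrawal, 2022). Start with $\eta_0=n$, $\gamma_0=1/2$ and $p_1=\mathbf 1/n$. For $t=1,2,\dots$:
>
> **Sampling.** Draw $i_t\sim p'_t=(1-\gamma_{t-1})p_t+\gamma_{t-1}\mathbf 1/n$.
>
> **Estimation.** Set $\displaystyle\tilde l_t=\frac{l_t(i_t)}{p'_t(i_t)}\mathbf 1^{i_t}$.
>
> **Exploration rate.**
> (Option 1, non-adaptive) $\gamma_t=\min(1/2,\sqrt{n/t})$.
> (Option 2, adaptive) $\displaystyle\gamma_t=\frac{n}{2n+\sum_{s\le t}\Gamma_s}$, where $\Gamma_t=\gamma_{t-1}\|\tilde l_t\|_1$.
>
> **Learning rate.** Set $\displaystyle\eta_t=\frac n{1+\sum_{s\le t}M_s}$, where $\displaystyle M_t=\sup_{q\in\Delta_n}\left[\tilde l_t^\top(p_t-q)-\frac{\mathrm{Breg}_F(q\|p_t)}{\eta_{t-1}}\right]$.
>
> **Update.** Set $\displaystyle p_{t+1}=\arg\min_{q\in\Delta_n}\Big[F(q)+\eta_t\sum_{s\le t}\tilde l_s^\top q\Big]$.

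**Theorem 1.** *For every $T\ge1$ and all $l_1,\dots,l_T\in\mathbb R^n$, Algorithm 1 satisfies:*

1. *with Option 1,* $\quad R_T\le\Lambda\big(1+11L_\infty\sqrt{nT}\big)$;
2. *with Option 2,* $\quad R_T\le\Lambda\big(1+4\sqrt{nQ}+12L_\infty\sqrt{nL_1}\big)+3\sqrt{nL_1}$.

The two $\tilde{\mathcal O}$ expressions in the theorem of Putta and Agrawal abbreviate explicit bounds derived in their Section 6. Up to absolute constants, these are

$$\Lambda\big(1+\sqrt{nL_2}+L_\infty\sqrt{nT}\big)\qquad\text{(Option 1, } T\ge4n),$$

$$\Lambda\big(1+\sqrt{nL_2}+L_\infty\sqrt{nL_1}+nL_\infty+nL_\infty^2\big)+\sqrt{nL_1}\qquad\text{(Option 2)}.$$

Since $Q\le L_2$, Theorem 1 implies both for every loss sequence. The abbreviated forms omit the terms $1$ and $\sqrt{nL_1}$, which the other terms absorb when $L_\infty\ge1$. For very small losses, the first bound does need the $1$ and the second does need $\sqrt{nL_1}$ (Appendix A).

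## 3 Preliminaries

Under either option, $\gamma_t$ is non-increasing and lies in $(0,1/2]$. Hence $p'_t(i)\ge p_t(i)/2$ and $p'_t(i)\ge\gamma_{t-1}/n$, which give

$$|\tilde l_t^\top p_t|\le2\|l_t\|_\infty,\qquad \|\tilde l_t\|_1\le\frac{nL_\infty}{\gamma_{t-1}}.\tag{1}$$

Both $p_t$ and $\gamma_{t-1}$ are determined by $H_{t-1}$. Averaging over $i_t\sim p'_t$ gives

$$\mathbb E\big[\tilde l_t\mid H_{t-1}\big]=l_t,\qquad \mathbb E\big[\|\tilde l_t\|_1\mid H_{t-1}\big]=\|l_t\|_1.\tag{2}$$

Two coordinates of $l_t$ differ by at most $\min(2L_\infty,\|l_t\|_1)$, so

$$R_T\le\min(2L_\infty T,\;L_1).\tag{3}$$

The next lemma will control both adaptive rates.

**Lemma 2.** *Let $K\ge0$, and let $a_t\le J$ and $b_t\ge0$ for $t=1,\dots,T$. Suppose that $a_t\le b_t$ whenever $\sum_{s<t}a_s>K$. Then*

$$\sum_t a_t\le K+J+\sum_t b_t.$$

**Proof.** Let $\tau$ be the last $t\le T$ with $\sum_{s<t}a_s\le K$. It exists because $t=1$ qualifies. The terms before $\tau$ total at most $K$, the term $a_\tau$ is at most $J$, and each later term $a_t$ is at most $b_t$. ∎

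## 4 Upper-bounds for the mixability gap

For a single round, we use only the trivial bound and the standard small-step bound.

**Lemma 3.** *In every round, $0\le M_t\le nL_\infty/\gamma_T$. If $\eta_{t-1}\le1/(4L_\infty)$, then $M_t\le4\eta_{t-1}\|l_t\|_\infty^2$.*

**Proof.** The choice $q=p_t$ shows that $M_t\ge0$. Dropping the divergence and using $\|p_t-q\|_\infty\le1$ gives $M_t\le\|\tilde l_t\|_1$, which is at most $nL_\infty/\gamma_T$ by (1).

Now let $\eta=\eta_{t-1}\le 1/(4L_\infty)$ and $x=\eta\,\tilde l_t^\top p_t$. By (1), $|x|\le2\eta\|l_t\|_\infty\le1/2$. Take any $q\in\Delta_n$ with positive coordinates and put $r=q(i_t)/p_t(i_t)$. Keeping only coordinate $i_t$ of the divergence,

$$\begin{aligned}
\eta\,\tilde l_t^\top(p_t-q)-\mathrm{Breg}_F(q\|p_t)&\le x(1-r)-(r-1-\log r)\\
&=x+\log r-\big((1+x)r-1\big)\\
&\le x-\log(1+x)\;\le\;x^2 .
\end{aligned}$$

The second inequality is $\log y\le y-1$ at $y=(1+x)r$. The last holds for $x\ge-1/2$, because $x^2-x+\log(1+x)$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. Therefore $M_t\le x^2/\eta\le4\eta\|l_t\|_\infty^2$. ∎

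Splitting at a threshold turns this into a bound on the total gap, with no condition on the learning rates.

**Corollary 4.** *On every run of Algorithm 1,*

$$\sum_tM_t\le4\sqrt{nQ}+\frac{3nL_\infty}{\gamma_T}.$$

**Proof.** Let $K=4nL_\infty+2\sqrt{nQ}$. If $\sum_{s<t}M_s>K$, then $\eta_{t-1}<n/K\le1/(4L_\infty)$, so Lemma 3 gives $M_t\le4n\|l_t\|_\infty^2/K$. By Lemma 2 with $J=nL_\infty/\gamma_T$,

$$\sum_tM_t\le K+\frac{nL_\infty}{\gamma_T}+\frac{4nQ}{K}\le4\sqrt{nQ}+4nL_\infty+\frac{nL_\infty}{\gamma_T}.$$

The claim follows since $4\le2/\gamma_T$. ∎

## 5 Full-Information FTRL

The following inequality is standard (see Orabona and Pál, 2018). We include its proof for completeness.

**Lemma 5.** *For every $u\in\Delta_n$ with positive coordinates,*

$$\sum_t\tilde l_t^\top(p_t-u)\le\frac{F(u)}{\eta_T}+\sum_tM_t.$$

**Proof.** For $t\ge0$, the point $p_{t+1}$ minimizes $\Phi_t(q)=F(q)/\eta_t+\sum_{s\le t}\tilde l_s^\top q$ over $\Delta_n$. The barrier keeps each minimizer off the boundary, so $\nabla\Phi_{t-1}(p_t)^\top(q-p_t)=0$ for all $q\in\Delta_n$. Using first $F\ge0$ and $\eta_t\le\eta_{t-1}$, then this identity, and then the definition of $M_t$,

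$$\begin{aligned}
\Phi_t(p_{t+1})&\ge\Phi_{t-1}(p_{t+1})+\tilde l_t^\top p_{t+1}\\
&=\Phi_{t-1}(p_t)+\frac{\mathrm{Breg}_F(p_{t+1}\|p_t)}{\eta_{t-1}}+\tilde l_t^\top p_{t+1}\\
&\ge\Phi_{t-1}(p_t)+\tilde l_t^\top p_t-M_t .
\end{aligned}$$

Sum over $t$, and use $\Phi_0(p_1)=0$ and $\Phi_T(p_{T+1})\le\Phi_T(u)$. ∎

## 6 Scale-free bandit regret bounds

**Proof of Theorem 1.** Let $i_\star$ be a best arm, let $\epsilon=1/(1+2S_\infty)$, and let $u=(1-\epsilon)\mathbf 1^{i_\star}+\epsilon\mathbf 1/n$. By (2),

$$R_T=\sum_tl_t^\top(u-\mathbf 1^{i_\star})+\mathbb E\sum_t\tilde l_t^\top(p_t-u)+\underbrace{\mathbb E\sum_t\gamma_{t-1}l_t^\top(\mathbf 1/n-p_t)}_{X}.$$

The first term is at most $2\epsilon S_\infty\le1$. Since $u(i)\ge\epsilon/n$ for all $i$, we have $F(u)\le n\log(1/\epsilon)=n(\Lambda-1)$. Lemma 5 and the definition of $\eta_T$ then bound the second term by $\Lambda(1+\mathbb E\sum_tM_t)-1$. With Corollary 4, we obtain

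$$R_T\le\Lambda\left(1+4\sqrt{nQ}+3L_\infty\,\mathbb E\!\left[\frac n{\gamma_T}\right]\right)+X.\tag{4}$$

It remains to bound $\mathbb E[n/\gamma_T]$ and the exploration cost $X$.

### 6.1 Non-Adaptive Exploration

If $T<4n$, then (3) gives $R_T\le2L_\infty T\le4L_\infty\sqrt{nT}$, which suffices. Otherwise $n/\gamma_T=\sqrt{nT}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$,

$$X\le2L_\infty\sum_t\gamma_{t-1}\le2L_\infty\Big(\tfrac12+\sqrt n\,(2\sqrt T-1)\Big)\le4L_\infty\sqrt{nT}.$$

Substituting these and $Q\le L_\infty^2T$ into (4) proves part 1.

### 6.2 Adaptive Exploration

Let $K=\sqrt{nL_1}$. By (1), $\Gamma_t\le nL_\infty$ in every round. If $\sum_{s<t}\Gamma_s>K$, then $\gamma_{t-1}<n/K$ and so $\Gamma_t\le n\|\tilde l_t\|_1/K$. Apply Lemma 2 and take expectations using (2):

$$\mathbb E\sum_t\Gamma_t\le K+nL_\infty+\frac{nL_1}K=2K+nL_\infty.\tag{5}$$

If $K\le n(1+L_\infty)$, then (3) gives $R_T\le L_1=K^2/n\le(1+L_\infty)K$, which suffices. Otherwise $n+nL_\infty<K$, and (2) and (5) give

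$$X\le\mathbb E\sum_t\gamma_{t-1}\|l_t\|_1=\mathbb E\sum_t\Gamma_t\le3K,\qquad \mathbb E\!\left[\frac n{\gamma_T}\right]=2n+\mathbb E\sum_t\Gamma_t\le4K.$$

Substituting into (4) proves part 2. ∎

## Appendix A. The lower-order terms are necessary

The two examples below show that, for very small losses, no analysis of Algorithm 1 can absorb the terms discussed after Theorem 1 into logarithmic factors. In both, $n=2$ and $l_t=(0,\delta)$ for all $t$, so that $R_T=\delta\sum_t\mathbb E\,p'_t(2)$.

**The constant under Option 1.** Let $\delta=1/T$. The optimality condition for $p_t$ reads

$$\frac1{p_t(2)}=\frac1{p_t(1)}+\eta_{t-1}\sum_{s<t}\tilde l_s(2).$$

The estimates are non-negative, so $p_t(1)\ge1/2$ and hence $p'_t(2)\ge p_t(2)$. Since $\eta_{t-1}\le2$, (2) gives $\mathbb E[1/p_t(2)]\le2+2\delta T=4$. Jensen's inequality then gives $\mathbb E\,p_t(2)\ge1/4$. Thus $R_T\ge1/4$, while $\sqrt{nL_2}+L_\infty\sqrt{nT}=2\sqrt{2/T}$.

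**The term $\sqrt{nL_1}$ under Option 2.** Let $\delta=T^{-1/2}$, so that $L_1=\sqrt T$ and $L_2=1$. We have $p'_t(2)\ge\gamma_T/2$. By Jensen's inequality and (5),

$$R_T\ge\frac{\sqrt T}{\mathbb E[2/\gamma_T]}\ge\frac{\sqrt T}{4+2\sqrt2\,T^{1/4}+2\delta}\ge\frac{T^{1/4}}9 .$$

The regret is therefore at least a constant multiple of $\sqrt{nL_1}$, while $\sqrt{nL_2}+L_\infty\sqrt{nL_1}\le3$.
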